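\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HK}{\mathbb{H}_K}
\newcommand{\St}{\mathbb{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tsp}{{\rm T}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\h}{{\bf h}}
\newcommand{\om}{\boldsymbol{\omega}}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\paragraph{#1:}}{\hfill$\square$\medskip}

\begin{document}

\title{The Remainder Bound of Stable Bayesian Optimisation via Averaged Cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Taylor remainder bound from which the stable
Bayesian optimisation algorithm of Shilton et al.\ takes its parameters. The
kernel is an average of cosines, so each of its derivatives is bounded by a
moment of one normal variable. This replaces the Kronecker derivative formula,
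the term counting and the Hermite function estimates of the original argument.
It also gives a stronger bound, with no factor exponential in the size of the
domain and no restriction on the perturbation radius. The published constants
follow for the norm used in the original proof. We show how they must change
for the usual reproducing kernel Hilbert space norm, and we correct an endpoint
case and a companion theorem that are false as printed.
\end{abstract}

\section{Introduction}

An optimum is of little use to an experimenter if a small error in the inputs
destroys it. Shilton, Gupta, Rana, Venkatesh, Abdolshah and Nguyen \cite{Shi}
therefore steer Bayesian optimisation toward points where the first $p$
derivatives of the objective $f$ are small. To choose $p$ one must know how well
$f$ is approximated by its Taylor polynomials. Their main estimate
\cite[theorem 3]{Shi} answers this in terms of the kernel, and is reached
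through four preliminary theorems.

Our first aim is to prove that estimate directly. A single short argument
(theorem \ref{th:cos}) treats smooth and finitely differentiable kernels
together, and the published form (theorem \ref{th:main}) is a weakening of its
conclusion.

Our second aim is to record where the printed statements need repair, which is
in three places. The proof in \cite{Shi} defines the norm of $f$ by an integral
representation, but calls it the reproducing kernel Hilbert space (RKHS) norm;
the two differ, and we treat both. The version for kernels of finite
differentiability $s$, stated in the appendix of \cite{Shi}, is false at the
single order $q = s$. Finally, the comparison of two notions of stability
\cite[theorem 2]{Shi}, to which the estimate is applied, is false without extra
constants. In each case we give a counter-example and a correct replacement.

\subsection{Notation}

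Vectors are bold, $\|\cdot\|_2$ is the Euclidean norm and $\E$ denotes
expectation. The Taylor remainder of order $q$ is:
\[
 R_{q:\x}(\h) = f(\x+\h) - \sum_{j=0}^{q} \frac{1}{j!} (\h^\tsp \nabla)^j f(\x).
\]
We write $k!! = k(k-2)(k-4)\cdots$, with $0!! = 1$. Comparing factors shows that
$(m-1)!! \leq \sqrt{m!} \leq m!!$ and $(2m-1)!! \leq 2^m m!$. The Lambert
function $W_0$ is the inverse of the increasing map $w \mapsto we^w$ from
$[-1,\infty)$ to $[-1/e,\infty)$.

\section{Background}

Two classical facts are used. The isodiametric inequality
\cite[section 2.2]{Eva} says that a compact subset of $\R^n$ with diameter at
most $M$ has volume at most:
\[
 V = \frac{1}{\Gamma(\frac n2+1)} \left( \frac{\sqrt{\pi} M}{2} \right)^n .
\]

A continuous function $\kappa : [0,\infty) \to (0,\infty)$ is completely
monotone if $(-1)^j \kappa^{(j)}(r) \geq 0$ for all $j \geq 0$ and $r > 0$.
Bernstein's theorem \cite[chapter 7]{Wen} says that then
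$\kappa(r) = \kappa(0) \E e^{-rT}$ for some random variable $T \geq 0$. For the
RBF kernel $\kappa(r) = e^{-r/\gamma^2}$ this is trivial, with $T = 1/\gamma^2$.
Appendix \ref{app:series} shows that for $s = \infty$ the published bound can
also be proved in a few lines without Bernstein's theorem.

\section{Problem Statement}

Given a tolerance $A > 0$ and a radius $B > 0$, we wish to bound
$|R_{q:\x}(\h)|$ uniformly over $\x \in \X$ and $\|\h\|_2 \leq B$, and to find
an order beyond which it is at most $A$.

\subsection{Assumptions} \label{sec:assume}

Let $M, L, G > 0$ and $s \in \{0,1,\ldots,\infty\}$. Our default assumptions are:
\begin{enumerate}
 \item $\X \subset \R^n$ is compact, with diameter at most $M$.
 \item $K(\x,\y) = \kappa(\frac12\|\x-\y\|_2^2)$, where $\kappa$ is positive and
       completely monotone, and $|\kappa^{(j)}(r)| \leq L^j \kappa(r)$ for all
       $r > 0$ and all integers $0 \leq j \leq s$.
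 \item $f(\x) = \int_\X \alpha(\y) K(\x,\y)\,d\y$ for $\x \in \R^n$, where
       $\|\alpha\|_{L_2(\X)} \leq G$.
\end{enumerate}

Assumption 3 is the meaning given to $\|f\|_{\HK} \leq G$ in the proof of
\cite[theorem 3]{Shi}, where the norm of $f$ is defined as the least
$\|\alpha\|_{L_2(\X)}$. Section \ref{sec:rkhs} treats the usual meaning:
\begin{enumerate}
 \item[$3'$.] $f$ lies in the RKHS $\HK$ of $K$ on $\R^n$, and
       $\|f\|_{\HK} \leq G$.
\end{enumerate}
Working on $\R^n$ loses nothing, since a member of the RKHS on $\X$ has an
extension with the same norm. We regard $f$ as a fixed function. In \cite{Shi}
it is also described as a Gaussian process draw, but the proof uses this only to
assert that $f \in \HK$, which for such a draw almost surely fails when $\HK$ is
infinite dimensional \cite{Kan}.

Our $L$ is the $L^\uparrow$ of \cite{Shi}. That paper also assumes lower bounds
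$|\kappa^{(j)}| \geq (L^{\downarrow})^j \kappa$, and a non-decreasing bound
$\Delta_r(\delta)$ on the order $s$ Taylor remainder of $\kappa(r+\delta)$ about
$r$. We need neither. They enter the published statement only through:
\[
 \Delta_B = \sup_{0 \leq r < M^2/2} \frac{\Delta_r(B^2/2)}{\kappa(r)},
 \qquad
 D = 0.816\,\pi^{1/4} e^{LM^2/2} + D^\updownarrow ,
\]
where $D^\updownarrow$ is a sum of non-negative terms. As
$0.816\,\pi^{1/4} > 1$, we have $D \geq 1$ and $\Delta_B \geq 0$.

\subsection{Related Work}

The proof in \cite{Shi} derives a formula for all Kronecker derivatives of $K$
by induction. It then counts the terms, matches them with Hermite coefficients,
applies a uniform bound on Hermite functions with a correction for
$L^\downarrow \neq L^\uparrow$, and sums the resulting series. We know of no
other published proof.

The shortest existing route to estimates of this kind is the derivative
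reproducing property \cite{Zho}, \cite[corollary 4.36]{Ste}. The closest
instance we know is due to Karvonen and Oates \cite[theorem 3.1]{KO}, who bound
interpolation errors for the univariate RBF kernel by an expression of the same
shape as our theorem \ref{th:rkhs}; see also \cite{KS}. We claim no novelty for
that estimate. This route depends on a differentiability theorem for the RKHS.
It also cannot give all of theorem \ref{th:main}, since part (iii) at $p = s$
does not follow from a bound on the RKHS norm (appendix \ref{app:top}). Our
proof of theorem \ref{th:main} uses no RKHS theory.

The ingredients are classical. The Gaussian mixture representation of $K$ is
Schoenberg's \cite{Sch}, and its reading as an average of random cosines is
familiar from Rahimi and Recht \cite{Rah}. Errors were bounded by moments of the
spectral measure in the interpolation theory of Madych and Nelson \cite{Mad} and
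Wu and Schaback \cite{Wu}. Expansion of $\kappa$ in the squared distance, as in
appendix \ref{app:series}, appears in \cite[section 11.4]{Wen}. What we add is
the observation that assumption 2 is a moment bound on $T$, and that this
suffices for the whole theorem.

\section{The Remainder Bound - Statement and Proof}

\subsection{The Published Bound}

Throughout we write:
\[
 F = \kappa(0)\sqrt{V}\,G, \qquad b = \sqrt{2L}\,B.
\]

\begin{theorem}[Theorem 3 of \cite{Shi}] \label{th:main}
Under the default assumptions let $b < 1$, and let $D \geq 1$ and
$\Delta_B \geq 0$ be arbitrary. For all $\x \in \X$ and $\|\h\|_2 \leq B$:
\begin{enumerate}
 \item[(i)] $|f(\x)| \leq F$.
 \item[(ii)] For $1 \leq q < s$, with the convention $b^\infty = 0$:
 \[
  |R_{q:\x}(\h)| \leq
  \left( \frac{D}{\sqrt{(q+1)!}}\,\frac{b^{q+1}-b^{s+1}}{1-b} + \Delta_B \right) F.
 \]
 \item[(iii)] If $\Delta_B F < A$ then $|R_{p:\x}(\h)| \leq A$ whenever
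 $p_{\rm min} \leq p < 2s$, where:
 \begin{gather*}
  p_{\rm min} = \max\left\{ 1, \left\lceil b^2 e^{1+W_0(z)} - 1 \right\rceil \right\}, \\
  z = \frac{2 \log C}{e b^2}, \qquad
  C = \frac{(2\pi)^{-1/4} D F}{(A-\Delta_B F)(1-b)} .
 \end{gather*}
 If $z < -1/e$, so that $W_0(z)$ is undefined, one may take $p_{\rm min} = 1$.
\end{enumerate}
\end{theorem}

The case $s = \infty$, $\Delta_B = 0$ is the theorem in the body of \cite{Shi}.
For finite $s$ the appendix of \cite{Shi} considers orders up to $s$. All of
these are covered, except that (ii) is also claimed there for $q = s$, where it
is false (appendix \ref{app:top}).

\subsection{A Stronger Bound by Averaging Cosines}

The next result holds for every $B > 0$. It includes a valid bound at the order
$q = s$.

\begin{theorem} \label{th:cos}
Under the default assumptions $|f| \leq F$ on $\R^n$. For every integer
$1 \leq m \leq 2s$, $f$ is $m$ times continuously differentiable, and for all
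$\x \in \R^n$ and $\|\h\|_2 \leq B$:
\[
 |R_{m-1:\x}(\h)| \leq \frac{(\sqrt{L}\,B)^m}{\sqrt{m!}}\,F .
\]
\end{theorem}
\begin{proof}
Write $\kappa(r) = \kappa(0)\E e^{-rT}$ and put $\om = \sqrt{T}\,{\bf g}$, where
${\bf g}$ is a standard normal vector in $\R^n$ independent of $T$. Since
$\E\cos({\bf g}^\tsp{\bf v}) = e^{-\|{\bf v}\|_2^2/2}$:
\begin{equation} \label{eq:cos}
 K(\x,\y) = \kappa(0)\,\E\cos\left( \om^\tsp(\x-\y) \right).
\end{equation}
For $j \leq s$ assumption 2 gives
$\E(T^j e^{-rT}) = |\kappa^{(j)}(r)|/\kappa(0) \leq L^j$. Letting
$r \downarrow 0$ we get $\E T^j \leq L^j$, and so $\E T^{m/2} \leq L^{m/2}$ by
Jensen's inequality with $j = \lceil m/2 \rceil$. The $m$th absolute moment of a
standard normal variable is at most $(m-1)!!$. Hence:
\begin{equation} \label{eq:mom}
 \E|\om^\tsp\h|^m = \E T^{m/2}\;\E|{\bf g}^\tsp\h|^m
 \leq (m-1)!!\,(\sqrt{L}\,B)^m .
\end{equation}

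By Cauchy--Schwarz $\kappa(0)\int_\X|\alpha| \leq F$, so (\ref{eq:cos}) gives
$|f| \leq F$. By (\ref{eq:mom}) and dominated convergence we may differentiate
$m$ times under both the integral defining $f$ and the expectation in
(\ref{eq:cos}), and the derivatives are continuous. Every derivative of the
cosine is bounded by $1$, so on all of $\R^n$:
\[
 |(\h^\tsp\nabla)^m f| \leq F\,\E|\om^\tsp\h|^m \leq F\sqrt{m!}\,(\sqrt{L}\,B)^m .
\]
By Lagrange's form of the remainder, $m!\,R_{m-1:\x}(\h)$ is a value of
$(\h^\tsp\nabla)^m f$.
\end{proof}

It remains to compare constants.

\begin{proof}[Proof of theorem \ref{th:main}]
Theorem \ref{th:cos} gives (i), and $|R_{m-1:\x}(\h)| \leq F b^m/\sqrt{m!}$ for
$m \leq 2s$. This implies (ii), because
$(b^{q+1}-b^{s+1})/(1-b) = \sum_{j=q+1}^s b^j \geq b^{q+1}$.

For (iii) put $m = p+1$ and $t = m/(eb^2)$. If $z \geq -1/e$ then
$p \geq p_{\rm min}$ gives $\log t \geq W_0(z)$, and hence $t\log t \geq z$. If
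$z < -1/e$ the last inequality holds for every $t > 0$. It rearranges to
$t^{m/2} \geq C$. Stirling's bound $m! \geq \sqrt{2\pi}\,(m/e)^m$, used as in
\cite{Shi}, now gives:
\begin{equation} \label{eq:stirling}
 \frac{F b^m}{\sqrt{m!}} \leq \frac{(2\pi)^{-1/4}F}{t^{m/2}}
 \leq \frac{(2\pi)^{-1/4}F}{C} \leq \frac{1-b}{D}\,A ,
\end{equation}
which is at most $A$.
\end{proof}

The gain in theorem \ref{th:cos} can be large. For the RBF kernel with the width
$\gamma = 0.03535$ and domain $[0,1]$ of the test function in \cite{Shi}, the
discarded factor $D$ exceeds $e^{400}$.

\subsection{Connection to the RKHS Norm} \label{sec:rkhs}

Under assumption $3'$ the same argument applies, with the Cauchy--Schwarz
inequality used on the expectation.

\begin{theorem} \label{th:rkhs}
Under assumptions 1, 2 and $3'$ let $F' = \sqrt{\kappa(0)}\,G$. Then
$|f| \leq F'$. For every integer $1 \leq m \leq s$, $f$ is $m$ times
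continuously differentiable, and $|R_{m-1:\x}(\h)| \leq F' b^m/\sqrt{m!}$ for
$\|\h\|_2 \leq B$. Consequently theorem \ref{th:main} holds at all orders below
$s$, with $F$ replaced by any number at least $F'$.
\end{theorem}
\begin{proof}
If $f = \sum_j c_j K(\cdot,\y_j)$ is a finite sum then, by (\ref{eq:cos}) and
the symmetry of $\om$, the random variable
$\xi = \kappa(0)\sum_j c_j e^{-i\om^\tsp\y_j}$ satisfies:
\[
 f(\x) = \E\big( \xi e^{i\om^\tsp\x} \big), \qquad
 \E|\xi|^2 = \kappa(0)\|f\|_{\HK}^2 .
\]
Such sums are dense in $\HK$, and convergence in $\HK$ implies pointwise
convergence, so every $f \in \HK$ has such a $\xi$. Thus $|f| \leq F'$. Applying
(\ref{eq:mom}) at order $2m$:
\[
 \E\big( |\xi|\,|\om^\tsp\h|^m \big)
 \leq F'\sqrt{(2m-1)!!}\,(\sqrt{L}\,B)^m \leq F'\sqrt{m!}\;b^m .
\]
This justifies differentiating under the expectation and bounds
$|(\h^\tsp\nabla)^m f|$. Lagrange's remainder and the comparison of constants
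apply as before.
\end{proof}

So, for the RKHS norm, the printed constant $F$ is valid at these orders
whenever $F \geq F'$, that is, whenever $\kappa(0)V \geq 1$. Otherwise the
printed theorem is false. Indeed, for $\x_0 \in \X$ the positive function
$f = G K(\cdot,\x_0)/\sqrt{\kappa(0)}$ has norm $G$, and $f(\x_0) = F' > F$.

\section{Connection to Stability}

Following \cite{Shi}, let $\St_{(A,B)}$ be the set of $\x \in \X$ such that
$|f(\x+\h)-f(\x)| \leq A$ whenever $\|\h\|_2 \leq B$. Let $\St_p(\mu)$ be the
set of $\x \in \X$ such that
$\frac{B^q}{q!}\|\nabla^{\otimes q}f(\x)\|_2 \leq \mu$ for $q = 1,\ldots,p$,
where $\nabla^{\otimes q}f$ lists all $n^q$ partial derivatives of order $q$.

Given a bound $U \leq A$ on the remainder of order $p$, \cite[theorem 2]{Shi}
asserts that $\St_p(A-U) \subseteq \St_{(A,B)} \subseteq \St_p(A+U)$. This is
true for $p = 1$, but both inclusions can fail for $p = 2$ (appendix
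\ref{app:stab}). The following version holds.

\begin{theorem} \label{th:stab}
There are constants $c_{n,p}$, with $c_{n,1} = 1$, for which the following is
true. If $f$ is $p$ times continuously differentiable and
$|R_{p:\x}(\h)| \leq U \leq A$ for all $\x \in \X$ and $\|\h\|_2 \leq B$, then:
\[
 \St_p\left( (A-U)/p \right) \subseteq \St_{(A,B)}
 \subseteq \St_p\left( c_{n,p}(A+U) \right).
\]
\end{theorem}
\begin{proof}
On polynomials $P$ of degree at most $p$ with $P({\bf 0}) = 0$ consider the
norms:
\[
 \|P\|_\infty = \max_{\|{\bf u}\|_2 \leq 1}|P({\bf u})|, \qquad
 \|P\|_* = \max_{1 \leq q \leq p}\frac{\|\nabla^{\otimes q}P({\bf 0})\|_2}{q!}.
\]
Cauchy--Schwarz on each homogeneous part gives $\|P\|_\infty \leq p\|P\|_*$. The
space is finite dimensional, so $\|P\|_* \leq c_{n,p}\|P\|_\infty$ for some
$c_{n,p}$, and the norms coincide if $p = 1$. Now let $P$ be the order $p$
Taylor polynomial of ${\bf u} \mapsto f(\x+B{\bf u})-f(\x)$. Then
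$\x \in \St_p(\mu)$ means $\|P\|_* \leq \mu$, while $\|P\|_\infty$ is within $U$
of $\max_{\|\h\|_2 \leq B}|f(\x+\h)-f(\x)|$. Both inclusions follow.
\end{proof}

\section{Conclusions}

The derivative condition that \cite{Shi} places on the kernel bounds the moments
of a random frequency, and the remainder theorem follows by differentiating a
cosine. The resulting bound is smaller than the published one and needs neither
$L^\downarrow$ nor a numerical estimate of $\Delta_B$. To certify
$(A,B)$-stability one may take $U$ from theorem \ref{th:cos} or \ref{th:rkhs},
according to the norm in use, and test the scaled derivatives against $(A-U)/p$.

\appendix

\section{A Note on Avoiding Bernstein's Theorem} \label{app:series}

For $s = \infty$ and the published $D$, theorem \ref{th:main} has a second proof
that uses only power series. Assumption 2 gives
$|\kappa^{(j)}| \leq L^j\kappa(0)$ for all $j$. The case $j = 0$ yields (i),
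since $\kappa(0)\int_\X|\alpha| \leq F$. These bounds also show that $\kappa$
equals its Taylor series about any point. So for $\x,\y \in \X$,
$r = \frac12\|\x-\y\|_2^2$ and $\|\h\|_2 \leq B$:
\[
 K(\x+t\h,\y) = \sum_{j \geq 0}\frac{\kappa^{(j)}(r)}{j!}
 \left( t(\x-\y)^\tsp\h + \tfrac12 t^2\|\h\|_2^2 \right)^j .
\]
As a series in $t$ this is dominated term by term by $\kappa(0)e^{au}e^{u^2/2}$,
where $a = \sqrt{L}M$ and $u = \sqrt{L}Bt$. The coefficient of $u^k$ in
$e^{u^2/2}$ is $0$ or $1/k!!$, hence at most $1/\sqrt{k!}$. By Cauchy--Schwarz
and the binomial theorem, the coefficient of $u^m$ in $e^{au}e^{u^2/2}$ is
therefore at most:
\[
 \sum_{j=0}^m \frac{a^j}{\sqrt{j!}}\,\frac{1}{\sqrt{j!\,(m-j)!}}
 \leq e^{a^2/2}\sqrt{\frac{2^m}{m!}} \leq D\sqrt{\frac{2^m}{m!}} .
\]
Integrating against $\alpha$, the coefficient of $t^m$ in $f(\x+t\h)$ has
modulus at most $DFb^m/\sqrt{m!}$. Summing over $m > q$ at $t = 1$ gives
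$|R_{q:\x}(\h)| \leq DFb^{q+1}/((1-b)\sqrt{(q+1)!})$. This proves (ii), and with
(\ref{eq:stirling}) it proves (iii).

\section{Counter-Examples}

\subsection{The Top Order for Finite $s$} \label{app:top}

Take $\X = [-1,1]$ and the $\frac32$-Mat\'ern kernel $K(x,y) = k(x-y)$, where
$k(t) = (1+|t|)e^{-|t|}$. Then $\kappa'(r) = -e^{-\sqrt{2r}}$, $s = 1$ and
$L = 1$. One may take $L^\downarrow = \frac13$ on $0 \leq r \leq \frac12M^2$,
the range on which \cite{Shi} checks its assumptions for Mat\'ern kernels. Since
$\sqrt{2r+2v} \leq \sqrt{2r}+\sqrt{2v}$:
\[
 |\kappa(r+\delta)-\kappa(r)-\delta\kappa'(r)|
 \leq e^{-\sqrt{2r}}\int_0^\delta\sqrt{2v}\,dv
 \leq \tfrac13(2\delta)^{3/2}\kappa(r).
\]
Taking the right side as $\Delta_r(\delta)$ gives $\Delta_B = B^3/3$.

At $q = s = 1$, part (ii) would say $|R_{1:0}(B)| \leq FB^3/3$ for all small
$B$. The positive function $f(x) = \int_{-1}^1 k(x-y)\,dy$ satisfies assumptions
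3 and $3'$ for suitable $G$. It has $f''(0) = 2k'(1) = -2/e$, so
$|R_{1:0}(B)| \sim B^2/e$ as $B \to 0$. Thus (ii) fails at $q = s$ for either
norm.

Part (iii) holds at $p = s$ under assumption 3, but not under assumption $3'$,
whatever constant is used for $F$. The Fourier transform of $k$ is proportional
to $(1+\omega^2)^{-2}$, so $\HK$ is the Sobolev space $H^2(\R)$
\cite[corollary 10.13]{Wen}. This contains a function equal to $1+|x|^{7/4}$ on
$\X$. Put $A = B^{15/8}$. As $B \to 0$, $C$ is of order $B^{-15/8}$, so
eventually $1 \leq C \leq 2/(eb^2)$. Then $W_0(z) \leq \log(2/(eb^2))$, which
gives $p_{\rm min} = 1$. However $R_{1:0}(B) = B^{7/4} > A$.

\subsection{The Stability Inclusions} \label{app:stab}

Let $\X$ be the unit ball, $B = 1$ and $p = 2$. First take $f$ to be a quadratic
$Q$, so that $U = 0$.
\begin{itemize}
 \item Let $n = 1$, $Q = 1+x+x^2$ and $A = \frac32$. Both scaled derivatives at
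       $0$ equal $1 < A$, but $Q(1)-Q(0) = 2 > A$. So
       $\St_2(A-U) \not\subseteq \St_{(A,B)}$.
 \item Let $n = 2$, $Q = 1+\|\x\|_2^2$ and $A = \frac65$. The largest variation
       from ${\bf 0}$ is $1 < A$, but
       $\frac12\|\nabla^{\otimes 2}Q\|_2 = \sqrt2 > A$. So
       $\St_{(A,B)} \not\subseteq \St_2(A+U)$.
\end{itemize}
The inequalities are strict and $Q > 0$. The failures therefore persist, with
$U$ small and $f > 0$ on $\X$, for any $f$ close enough to $Q$ in $C^3$ on the
ball of radius $2$.

Such an $f$ exists under the assumptions, with an RBF kernel. Let
$g(\x) = e^{-\|\x\|_2^2/(2\gamma^2)}$. By induction on the degree, any
polynomial times $g$ is a finite combination of partial derivatives of $g$, say
$Qg = \sum_\beta c_\beta\partial^\beta g$. For a smooth mollifier $\varphi$
supported in $\X$, the function
\[
 f = \varphi * (Qg) = \Big( \sum_\beta c_\beta\partial^\beta\varphi \Big) * g
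\]
satisfies assumption 3, and hence also $3'$, for some $G$. It is as close to $Q$
as required once $\gamma$ is large and $\varphi$ is sufficiently concentrated at
the origin.

\begin{thebibliography}{99}

\bibitem{Eva} L.~C. Evans and R.~F. Gariepy.
\emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{Kan} M.~Kanagawa, P.~Hennig, D.~Sejdinovic and B.~K. Sriperumbudur.
Gaussian processes and kernel methods: a review on connections and equivalences.
arXiv:1807.02582, 2018.

\bibitem{KO} T.~Karvonen and C.~J. Oates.
Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem{KS} T.~Karvonen and Y.~Suzuki.
Approximation in Hilbert spaces of the Gaussian and related analytic kernels.
arXiv:2209.12473, 2022.

\bibitem{Mad} W.~R. Madych and S.~A. Nelson.
Bounds on multivariate polynomials and exponential error estimates for
multiquadric interpolation. \emph{Journal of Approximation Theory}, 70:94--114,
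1992.

\bibitem{Rah} A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines. In \emph{Advances in Neural
Information Processing Systems 20}, 2007.

\bibitem{Sch} I.~J. Schoenberg.
Metric spaces and completely monotone functions. \emph{Annals of Mathematics},
39:811--841, 1938.

\bibitem{Shi} A.~Shilton, S.~Gupta, S.~Rana, S.~Venkatesh, M.~Abdolshah and
D.~Nguyen. Stable Bayesian optimisation via direct stability quantification.
arXiv:1902.07846, 2019.

\bibitem{Ste} I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}. Springer, 2008.

\bibitem{Wen} H.~Wendland.
\emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{Wu} Z.~Wu and R.~Schaback.
Local error estimates for radial basis function interpolation of scattered data.
\emph{IMA Journal of Numerical Analysis}, 13:13--27, 1993.

\bibitem{Zho} D.-X. Zhou.
Derivative reproducing properties for kernel methods in learning theory.
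\emph{Journal of Computational and Applied Mathematics}, 220:456--463, 2008.

\end{thebibliography}

\end{document}
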